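\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sH}{\mathcal H}
\newcommand{\sX}{\mathcal X}
\newcommand{\sD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ub}{\underline b}
\newcommand{\e}{\epsilon}
\newcommand{\avg}{\frac1l\sum_{k=1}^l}
\newcommand{\GMO}{\textsc{gmo}}

\title{Optimal Algorithms for Macro-Averaged Generalized Metrics\\ with Shared Hypothesis Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macro-$F_1$ and macro-Jaccard are usually optimized with networks whose labels share a representation. Known reductions of these metrics to cost-sensitive learning give best-in-class guarantees by fitting each label separately, which gives up the benefits of sharing. We give a reduction for an arbitrary shared hypothesis set. Suppose there are $l$ labels, each of frequency at least $\pi$, that at most $s$ labels are relevant or predicted per example, and that the set has log-size $d\ge l$. Our algorithm comes within $\e$ of the best macro score in the set using $O(1/\e)$ training runs, $O(1/\e)$ networks and $O(sd/(l\pi\e^2))$ examples. Each run minimizes a per-example cost-sensitive loss with one learned gate per label. The sample size is optimal among all learners, and the other two counts are optimal among all methods that train with per-example losses. For these methods we also determine the exact minimax regret with $m$ networks, for every $m$. With one network and macro-$F_1$ it equals $5\sqrt5-11\approx0.18$. Finally, tuning label-wise costs without gates requires exponentially many runs in $l$ when the number of networks is fixed.
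\end{abstract}

\section{Introduction}

Multi-label classifiers are often judged by macro-averaged metrics. A score such as the $F$-measure or the Jaccard index is computed for each label, and the scores are averaged, so that rare labels count as much as frequent ones. Rare labels are also the ones that gain most from a representation shared with other labels. It is therefore natural to ask for a learner that matches the best macro score of a given shared architecture.

The Empirical Utility Maximization (EUM) literature does not provide one. Plug-in rules \citep{koyejo2015,kotlowski2016} need accurate conditional probabilities, which a restricted model may be unable to express. \citet{mohri2026} set the stronger goal of finite-sample guarantees relative to the hypothesis set $\sH$ in use. Their method, \textsc{mmo}, turns one ratio into cost-sensitive problems indexed by a scalar $\lambda$. This handles micro-averaging. For macro-averaging they assume that the labels can be optimized independently, which is not true of the shared ResNet and DistilBERT backbones in their experiments.

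Without that assumption the objective is a sum of $l$ coupled ratios. One can uncouple them by training a network for each label. This takes $l$ runs and $l$ networks, and each label must then supply enough data to fit a whole network. One can instead search over a vector $(\lambda_1,\dots,\lambda_l)$, but the grid has exponential size, and we will see that the best hypothesis need not be the answer to any query on it.

\textbf{Our Contributions.} We determine the sample size, the number of training runs and the number of networks needed for best-in-class macro performance.
\begin{enumerate}
\item Section~\ref{sec:algo} gives an algorithm, \GMO\ (\emph{Gated Macro Optimization}), with regret $\e$ against any hypothesis set. It trains $O(1/\e)$ networks, whatever the number and rarity of the labels, and assigns each label to one of them. Its sample size is that of a single shared network (Theorem~\ref{thm:main}).
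\item Section~\ref{sec:samples} shows that this sample size is minimax optimal up to a constant (Theorem~\ref{thm:samples}).
\item Section~\ref{sec:networks} gives the exact optimal regret of $m$ networks trained with arbitrary, adaptively chosen per-example losses (Theorem~\ref{thm:networks}). It has order $1/m$, so \GMO\ is also optimal in runs and networks.
\item Section~\ref{sec:gates} shows that the usual label-wise cost-sensitive oracle is exponentially weaker than the gated one. It also shows how example-dependent costs can replace the gates (Theorem~\ref{thm:gates}).
\end{enumerate}
Our upper bounds are reductions. They assume that each training problem is solved, exactly or up to a stated tolerance. Earlier work is discussed further in Appendix~\ref{app:related}.

\textbf{Novelty of Our Techniques.} The linearization of \citet{dinkelbach1967} weights each label by the comparator's denominator. That weight is unknown and can be as large as $1/\pi$, so a few labels on which the comparator is poor can hide its advantage on all the others. Letting the training problem choose which labels to count removes this obstacle.

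The second obstacle is statistical. A predictor made of $1/\e$ networks has $1/\e$ times as many parameters, and uniform convergence over such predictors loses at least that factor. We let each label adopt a new network only with a suitable probability, and we track its score by the matching moving average. With an offset in the costs, each round then overfits by only $O(\e^2)$, although all rounds use the same sample.

\section{Preliminaries}

Let $\sD$ be a distribution on $\sX\times\{0,1\}^l$, and let $\sH$ be a set of maps $h=(h_1,\dots,h_l)\colon\sX\to\{0,1\}^l$, such as thresholded networks. No product structure is assumed. We write $[l]=\{1,\dots,l\}$ and $t_+=\max(t,0)$. A hat on an expected quantity denotes its empirical version on $n$ independent examples. Suprema are assumed measurable.

\textbf{Complexity.} Let $d$ be the logarithm of the largest number of tuples $(h(x_1),\dots,h(x_n))$ that $\sH$ realizes on $n$ inputs. Then $d\le\ln|\sH|$. If the maps $(x,k)\mapsto h_k(x)$ have VC dimension $V\le nl$, Sauer's lemma gives $d\le V\ln(enl/V)$.

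\section{Problem Formulation}

\subsection{Macro-Averaged Generalized Metrics}

Each label $k$ has two tables $a_k,b_k\colon\{0,1\}^2\to\mathbb R$, whose arguments are the prediction and the true label. Define
\[
A_k(h)=\E[a_k(h_k(x),y_k)],\quad B_k(h)=\E[b_k(h_k(x),y_k)],\quad F_k(h)=\frac{A_k(h)}{B_k(h)},\quad \cL(h)=\avg F_k(h).
\]
The \emph{regret} of a predictor $f$ is $\cL^*(\sH)-\cL(f)$, where $\cL^*(\sH)=\sup_{h\in\sH}\cL(h)$.

Put $\ub_k(v)=\min_u b_k(u,v)$ and $p_k=\E[\ub_k(y_k)]$. For $\kappa\ge1$, the metric is \emph{$\kappa$-regular} if, for all $k,u,v$,
\[
0\le a_k(u,v)\le b_k(u,v),\qquad a_k(u,v)\le\kappa\,\ub_k(v),\qquad p_k>0 .
\]
The main examples are the Tversky indices
\begin{equation}\label{eq:tversky}
F_k=\frac{\mathrm{TP}_k}{\mathrm{TP}_k+\alpha\,\mathrm{FP}_k+\mathrm{FN}_k/\kappa},\qquad \alpha\in(0,1],
\end{equation}
for which $p_k=\PP(y_k=1)/\kappa$. The Jaccard index has $\alpha=\kappa=1$. The $F_\beta$-measure has $\alpha=1/(1+\beta^2)$ and $\kappa=1+\beta^{-2}$. Recall and accuracy are $1$-regular. Precision, whose denominator can vanish, is not covered.

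Sparsity enters through the \emph{load}
\[
\nu=\sup_{h\in\sH}\ \sup_{(x,y)\in\operatorname{supp}\sD}\ \avg\frac{b_k(h_k(x),y_k)}{p_k}.
\]
If every label has frequency at least $\pi$, and both $y$ and $h(x)$ have at most $s$ ones, then $\nu\le2\kappa s/(l\pi)$ for \eqref{eq:tversky}. The choice $s=l$ is always allowed.

\subsection{Training with Per-Example Losses}\label{sec:model}

A \emph{training run} specifies a finite set $\Omega$ of auxiliary parameters and a real function $c$. It returns a pair $(h,\omega)\in\sH\times\Omega$ minimizing
\[
\E\,[\,c(\omega,x,y,h(x))\,]
\]
under $\sD$ or a sample. Ties are broken by a fixed order that belongs to the problem instance. The run has \emph{$W$ auxiliary bits} if $|\Omega|\le2^W$. The loss may be nonconvex and may depend on earlier runs. The parameter $\omega$ can encode gates, weights or further layers of finite precision.

A run is \emph{label-wise} if it has no auxiliary parameter and $c=\sum_kc_k(h_k(x),y_k)$. These are the cost-sensitive target losses of \citet{mohri2026} for generalized metrics, with arbitrary coefficients for each label.

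A predictor \emph{uses $m$ networks} if it is a function of $(h^1(x),\dots,h^m(x))$ for $m$ hypotheses returned by training runs. It is \emph{routed} if its $k$th coordinate is $h^{j_k}_k$ for some fixed indices $j_1,\dots,j_l\in[m]$.

\section{Algorithms for Optimizing Macro-Averaged Metrics}\label{sec:algo}

\subsection{Gated Cost-Sensitive Loss}

For $\theta\in[0,\infty)^l$ and gates $g\in\{0,1\}^l$, define
\begin{equation}\label{eq:loss}
\mathsf L_\theta(h,g,x,y)=\frac1l\sum_{k:\,\h p_k>0}g_k\,\frac{\theta_k\,b_k(h_k(x),y_k)-a_k(h_k(x),y_k)}{\h p_k}.
\end{equation}
The gates are trained together with $h$ and do not depend on $x$. The loss takes $O(l)$ time per example. It is affine in the gates and in the predictions, so replacing both by sigmoids makes it smooth. If the scores can be rescaled and shifted, this relaxation has the same empirical infimum. It can then be rounded at no cost, since a sigmoid is an average of threshold functions.

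Let $\wt A_k=\h A_k/\h p_k$ and $\wt B_k=\h B_k/\h p_k$, with $(\wt A_k,\wt B_k)=(0,1)$ if $\h p_k=0$. Let $\h F_k=\wt A_k/\wt B_k$. By regularity,
\begin{equation}\label{eq:range}
0\le\wt A_k\le\min(\kappa,\wt B_k),\qquad \wt B_k\ge1 .
\end{equation}
Minimizing the empirical average of \eqref{eq:loss} over $g$ gives $-G_\theta(h)$, where
\[
G_\theta(h)=\avg\bigl(\wt A_k(h)-\theta_k\wt B_k(h)\bigr)_+ .
\]
A run solved to tolerance $\tau$ therefore returns $h$ with $G_\theta(h)\ge\sup_{\sH}G_\theta-\tau$.

\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{\GMO}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a sample, the number of rounds $m$, the constant $\kappa$.
\STATE \textbf{Initialize:} $\lambda_k\gets0$ and $j_k\gets1$ for all $k$.
\FOR{$t=1,\dots,m$}
\STATE $\gamma_t\gets2/(t+1)$, and $\theta_k\gets\lambda_k+\kappa\gamma_t$ for all $k$.
\STATE Obtain $h^t$ by minimizing the empirical average of $\mathsf L_\theta$ over $(h,g)$ to tolerance $\tau$.
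\FOR{each $k$ with $\h F_k(h^t)>\theta_k$}
\STATE $w\gets\gamma_t\wt B_k(h^t)$.
\STATE $\lambda_k\gets(1-w)\lambda_k+w\,(\h F_k(h^t)-\kappa\gamma_t)$.
\STATE With probability $w$, set $j_k\gets t$.
\ENDFOR
\ENDFOR
\STATE \textbf{return} the routed predictor $\h h=(h^{j_1}_1,\dots,h^{j_l}_l)$.
\end{algorithmic}
\end{algorithm}

The weight $w$ in Algorithm~\ref{alg} is a probability. Indeed, the test in line 6 and \eqref{eq:range} give $\kappa\gamma_t\wt B_k\le\theta_k\wt B_k<\wt A_k\le\kappa$. The coins are tossed during training, so the returned predictor is deterministic. No validation set is used.

\subsection{Theoretical Guarantees}

\begin{theorem}[Best-in-class guarantee]\label{thm:main}
For every $\kappa$-regular metric, every $\sH$ and every $\sD$, Algorithm~\ref{alg} satisfies
\[
\cL^*(\sH)-\E[\cL(\h h)]\le\tau+\frac{4\kappa}{m+1}+\frac{10m\rho}{\kappa}+7\sqrt\rho+8\rho,\qquad\text{where }\rho=\frac{\nu(d+l)}{n}.
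\]
In particular, for $\e\in(0,1]$ the expected regret is at most $\tau+\e$ whenever
\[
m=\lceil8\kappa/\e\rceil\qquad\text{and}\qquad n\ge1000\,\nu(d+l)/\e^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem needs no realizability, convexity or completeness assumption, and the training tolerance does not accumulate over the rounds.

For macro-$F_1$ and macro-Jaccard with $d\ge l$, the sample size is $O(sd/(l\pi\e^2))$. When the label frequencies have order $s/l$, this is $O(d/\e^2)$, as for ordinary accuracy, even though every label is rare.

\section{Optimality}\label{sec:opt}

The proofs for this section are in Appendix~\ref{app:opt}.

\subsection{Sample Size}\label{sec:samples}

\begin{theorem}[Minimax lower bound]\label{thm:samples}
Consider macro-$F_1$ or macro-Jaccard. Let $s$ divide $l$, let $0<\pi\le s/(2l)$ and let $d\ge l$. There is a set $\sH$ with $\ln|\sH|\le d$, whose members predict at most $s$ labels, with the following property. For every $n$ and every learner, proper or not, there is a distribution with at most $s$ relevant labels per example and all frequencies equal to $\pi$ on which the expected regret is at least
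\[
\frac1{400}\min\Bigl\{1,\sqrt{\frac{sd}{l\pi n}}\Bigr\}.
\]
\end{theorem}

Fitting each label separately does not attain this rate. Appendix~\ref{app:samples} gives an example in which it has constant regret while Theorem~\ref{thm:main} gives $O(l^{-1/2})$.

\subsection{Number of Networks}\label{sec:networks}

In the next two theorems the algorithm knows $\sD$ and has unlimited computation, but it reaches $\sH$ only through exact training runs. The lower bounds therefore also apply to algorithms that see only a sample. Define
\begin{equation}\label{eq:rm}
r_m=\max_{0<p<1}\ \frac{p}{1-p}\Bigl(1-\sqrt{1-(1-p)^m}\Bigr)^2 .
\end{equation}
Taking $p=1/(4m)$ gives $r_m\ge1/(16m)$. The expression is at most $p(1-p)^{2m-1}$, so $r_m\le1/(4m)$. For $m=1$ the maximum is at $\sqrt p=(\sqrt5-1)/2$, and $r_1=(5\sqrt5-11)/2$.

\begin{theorem}[Exact regret with $m$ networks]\label{thm:networks}
Let $m\ge1$ and $\e\in(0,1)$.
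\begin{enumerate}
\item[(a)] For every $\kappa$-regular metric, there is an algorithm whose output is routed, uses $m$ networks and has expected regret at most $\kappa r_m+\e$. It makes $\lceil4m^2/\e\rceil$ runs, each with $O(l\ln(2mM/\e))$ auxiliary bits, where $M=\max_{k,u,v}b_k(u,v)/p_k$.
\item[(b)] Consider an index \eqref{eq:tversky} with $\kappa\le2$. There are $l=O(m\e^{-2}\ln(2/\e))$ and a label frequency $\pi$ such that the following holds for all $T$ and $W$. Every algorithm that makes $T$ runs with $W$ auxiliary bits, and outputs a predictor using $m$ networks, has expected regret at least $\kappa r_m-\e$ on some finite instance with these $l$ and $\pi$.
\end{enumerate}
\end{theorem}

The optimal regret is thus exactly $r_m$ for macro-Jaccard and $(1+\beta^{-2})r_m$ for macro-$F_\beta$ with $\beta\ge1$. No per-example method can guarantee a macro-$F_1$ regret below $2r_1\approx0.1803$ with one network. Regret $\e$ requires $\Omega(1/\e)$ networks, and hence as many runs, even if their outputs are combined by an arbitrary function.

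\subsection{The Role of the Gates}\label{sec:gates}

\begin{theorem}[Training without gates]\label{thm:gates}
\leavevmode
\begin{enumerate}
\item[(a)] Consider macro-$F_1$ or macro-Jaccard with $l\ge24m$. Every algorithm that makes $T$ label-wise runs and outputs a routed predictor using $m$ networks has, on some instance, expected regret at least
\[
\frac1{24}-T\exp\Bigl(-\frac{\lfloor l/(24m)\rfloor^2}{2l}\Bigr).
\]
\item[(b)] Consider an index \eqref{eq:tversky}, and suppose that $\sH$ is closed under replacing coordinates by the constants $0$ and $1$. Then $2m$ runs with example-dependent costs $\sum_kc_k(x,h_k(x),y_k)$ and no auxiliary parameters give a predictor that uses $2m$ networks and has regret at most $24\kappa/(m+1)$.
\end{enumerate}
\end{theorem}

By (a), every rule for tuning $\lambda_1,\dots,\lambda_l$ in the ungated cost-sensitive loss needs $\exp(\Omega(l/m^2))$ runs to reach small regret by routing. This includes grid search, bisection and moving averages. The closure condition in (b) holds on any finite sample when each label has its own bias term. Part (b) is an optimization guarantee only. We do not know whether its algorithm attains the sample size of Theorem~\ref{thm:main}.

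\section{Conclusion}

Macro-averaged generalized metrics can be learned against any shared hypothesis set with $O(1/\e)$ gated cost-sensitive runs, and with no more data than one shared network requires. For $F_1$ and Jaccard, the sample size, the number of runs and the number of networks are all optimal up to constants.

The bound on networks concerns per-example losses. It does not apply to losses that couple many examples, such as sigmoidF1 \citep{benedict2022}, or to algorithms that inspect the structure of $\sH$. Our results are theoretical, and we have not tested how well gradient methods minimize the gated loss.

\appendix

\section{Related Work}\label{app:related}

\textbf{Optimization of generalized metrics.} The reduction of one ratio to cost-sensitive learning appears in \citet{parambath2014}, \citet{narasimhan2024} and \citet{mao2025}. The closest work is \citet{mohri2026}. We take from it the best-in-class formulation and the idea of tracking $\lambda$ by a moving average, which is used there in experiments without analysis. Our proofs do not use its consistency bounds.

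Plug-in guarantees are stated in terms of probability estimation error \citep{koyejo2015,kotlowski2016,dellavecchia2026}. In that setting, \citet{kotlowski2026} track the Dinkelbach root by stochastic approximation and treat macro metrics one label at a time. Our update has the same form as theirs, with a positive part and an offset added. For coupled predictions, Frank--Wolfe methods are consistent for concave metrics \citep{narasimhan2024,schultheis2024}, which excludes macro-$F_1$. The multiclass macro-$F$ method of \citet{narasimhan2016} reaches a stationary point. We know of no earlier best-in-class guarantee for these macro metrics over a general shared class with a number of runs independent of $l$.

\textbf{Multi-group and multi-task learning.} Joint optimization over a hypothesis and a subset is familiar from multi-group learning \citep{tosh2022,globus2022}. There the subset consists of examples and the loss is decomposable. \citet{okoroafor2026} obtains a nearly optimal sample size for that problem with $\wt O(d^2/\e^4)$ oracle calls, and shows that a joint oracle can be harder to implement than its parts. The statistical benefit of sharing for decomposable losses goes back to \citet{baxter2000}.

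\textbf{Proof techniques.} Lemma~\ref{lem:offset} uses offset symmetrization \citep{liang2015}, and Lemma~\ref{lem:rec} is the usual Frank--Wolfe recursion \citep{jaggi2013}. Theorem~\ref{thm:samples} follows Assouad's method. It is known that linear scalarization can miss good solutions \citep{hu2023} and that an optimization oracle can hide a planted hypothesis \citep{hazan2016}. Theorem~\ref{thm:networks} finds the exact size of the resulting loss for macro metrics.

\section{Deferred Proofs for Section~\ref{sec:algo}}\label{app:main}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:rec}
Let $\gamma_t=2/(t+1)$ and $C\ge0$. If $R_t\le(1-\gamma_t)R_{t-1}+C\gamma_t^2$ for $t=1,\dots,m$, then $R_m\le4C/(m+1)$.
\end{lemma}
\begin{proof}
Multiplying by $t(t+1)$ gives $t(t+1)R_t\le(t-1)tR_{t-1}+4C$. Sum over $t$.
\end{proof}

For $\eta>0$ and either sign, define
\[
\Delta_\pm(\eta)=\sup_{h\in\sH}\avg\frac{\bigl(\pm(\h A_k(h)-F_k(h)\h B_k(h))-\eta\h B_k(h)\bigr)_+}{p_k}.
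\]
Call a label \emph{bad} if $\h p_k<p_k/2$, and \emph{good} otherwise.

\begin{lemma}\label{lem:offset}
We have $\E[\Delta_\pm(\eta)]\le5\rho/\eta$. The expected fraction of bad labels is at most $4\rho$.
\end{lemma}
\begin{proof}
If $\eta>1$ then $\Delta_\pm(\eta)=0$, so let $\eta\le1$. For $h\in\sH$, $K\subseteq[l]$ and $\varphi\in[0,1]^K$, define functions of an example $z=(x,y)$ by
\[
f=\pm\frac1l\sum_{k\in K}\frac{a_k-\varphi_kb_k}{p_k},\qquad \bar b=\frac1l\sum_{k\in K}\frac{b_k}{p_k},\qquad \psi=f-\frac\eta2\bar b,
\]
where the tables are evaluated at $(h_k(x),y_k)$. Then $|f|\le\bar b\le\nu$, so $\psi^2\le\frac94\nu\bar b$.

Write $P$ and $\h P$ for population and sample averages. When $\varphi_k=F_k(h)$ we have $Pf=0$, and hence
\[
\h P(f-\eta\bar b)=(\h P-P)\psi-\frac\eta2(\h P+P)\bar b .
\]
The supremum of the left side over $(h,K)$ is $\Delta_\pm(\eta)$. Bound it by the supremum of the right side over all $(h,K,\varphi)$. Replace $P$ by an independent sample using Jensen's inequality, and swap the paired examples at random. The offset is invariant under these swaps. With independent uniform signs $\sigma_i$, we obtain
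\[
\E[\Delta_\pm(\eta)]\le\frac2n\E\sup_{h,K,\varphi}\sum_{i=1}^n\Bigl(\sigma_i\psi(z_i)-\frac\eta2\bar b(z_i)\Bigr).
\]
The sum is affine in $\varphi$, so we may take $\varphi\in\{0,1\}^K$. Given the sample, the supremum is then over at most $3^le^d$ sums. For $\chi=4\eta/(9\nu)$,
\[
\E_{\sigma_i}\exp\Bigl(\chi\sigma_i\psi(z_i)-\frac{\chi\eta}2\bar b(z_i)\Bigr)\le\exp\Bigl(\frac{\chi^2}2\psi(z_i)^2-\frac{\chi\eta}2\bar b(z_i)\Bigr)\le1 .
\]
By Jensen's inequality the expected supremum is at most $(d+l\ln3)/\chi$. Since $\frac92\ln3<5$, the first claim follows.

By Chebyshev's inequality, label $k$ is bad with probability at most $\frac4n\E[(\ub_k(y_k)/p_k)^2]$. The sum $\sum_k\ub_k(y_k)/p_k$ has nonnegative terms, is at most $l\nu$ and has mean $l$. Hence $\sum_k\E[(\ub_k(y_k)/p_k)^2]\le l^2\nu$. The expected fraction of bad labels is at most $4l\nu/n\le4\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

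Fix $h^*\in\sH$. Let $\eta_t=\kappa\gamma_t$, let $\lambda_{t,k}$ be the value of $\lambda_k$ after round $t$, and let $\Lambda_t=\frac1l\sum_k\lambda_{t,k}$. Let $w_{t,k}$ be the weight in line 7, or $0$ if label $k$ fails the test in line 6. Then
\begin{equation}\label{eq:update}
\begin{aligned}
\lambda_{t,k}&=(1-w_{t,k})\lambda_{t-1,k}+w_{t,k}\bigl(\h F_k(h^t)-\eta_t\bigr)\\
&=\lambda_{t-1,k}+\gamma_t\bigl(\wt A_k(h^t)-(\lambda_{t-1,k}+\eta_t)\wt B_k(h^t)\bigr)_+ .
\end{aligned}
\end{equation}
In particular $\lambda_{t,k}\in[0,1]$. Write $\h\cL=\frac1l\sum_k\h F_k$.

\textbf{Step 1: the averages reach the comparator's empirical score.} Since $\wt B_k\ge1$, we have $(\wt A_k-\theta_k\wt B_k)_+\ge\h F_k-\theta_k$. By \eqref{eq:update},
\[
\Lambda_t-\Lambda_{t-1}=\gamma_tG_\theta(h^t)\ge\gamma_t\bigl(G_\theta(h^*)-\tau\bigr)\ge\gamma_t\bigl(\h\cL(h^*)-\Lambda_{t-1}-\kappa\gamma_t-\tau\bigr).
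\]
Lemma~\ref{lem:rec}, applied to $R_t=\h\cL(h^*)-\tau-\Lambda_t$, gives
\begin{equation}\label{eq:s1}
\h\cL(h^*)-\Lambda_m\le\tau+\frac{4\kappa}{m+1}.
\end{equation}

\textbf{Step 2: the averages barely overstate the true score.} The coins in line 9 affect neither $\lambda$ nor the training runs. Condition on the sample and on $h^1,\dots,h^m$. Let $\mu_{t,k}$ be the conditional mean of $F_k(h^{j_k})$ after round $t$. Then $\mu_{0,k}\ge0=\lambda_{0,k}$ and
\[
\mu_{t,k}=(1-w_{t,k})\mu_{t-1,k}+w_{t,k}F_k(h^t).
\]
Subtracting this from \eqref{eq:update} and taking positive parts gives
\[
(\lambda_{t,k}-\mu_{t,k})_+\le(\lambda_{t-1,k}-\mu_{t-1,k})_++w_{t,k}\bigl(\h F_k(h^t)-F_k(h^t)-\eta_t\bigr)_+ .
\]
For a good label, $w_{t,k}\le2\gamma_t\h B_k(h^t)/p_k$. The last term is then at most
\[
2\gamma_t\,\frac{\bigl(\h A_k(h^t)-F_k(h^t)\h B_k(h^t)-\eta_t\h B_k(h^t)\bigr)_+}{p_k}.
\]
Summed over good labels and divided by $l$, this is at most $2\gamma_t\Delta_+(\eta_t)$. By Lemma~\ref{lem:offset}, its expectation is at most $10\rho/\kappa$ in every round. For a bad label we use $\lambda_{m,k}-\mu_{m,k}\le1$. Therefore
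\begin{equation}\label{eq:s2}
\E[\Lambda_m-\cL(\h h)]\le\frac{10m\rho}\kappa+4\rho .
\end{equation}

\textbf{Step 3: the comparator's empirical score.} For a good label, $\h B_k\ge p_k/2$. So at $h^*$ and for any $\eta>0$,
\[
F_k-\h F_k\le\eta+\frac{2\,\bigl(F_k\h B_k-\h A_k-\eta\h B_k\bigr)_+}{p_k}.
\]
For a bad label, $F_k-\h F_k\le1$. Lemma~\ref{lem:offset} with $\eta=\sqrt{10\rho}$ gives
\begin{equation}\label{eq:s3}
\E[\cL(h^*)-\h\cL(h^*)]\le\eta+\frac{10\rho}\eta+4\rho\le7\sqrt\rho+4\rho .
\end{equation}

Add \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}, and take the supremum over $h^*$. This proves the first claim. For the second, $8\kappa/\e\le m\le9\kappa/\e$ and $\rho\le\e^2/1000$. The four terms after $\tau$ then sum to at most $(0.5+0.09+0.23+0.01)\e<\e$. \qed

\section{Deferred Proofs for Section~\ref{sec:opt}}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

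Let $q=\lfloor sd/l\rfloor\ge sd/(2l)$ and $\delta=\min\{1/2,\sqrt{q/(10n\pi)}\}$. Divide the labels into $l/s$ groups of $s$ identical labels. Each group has its own block of inputs, of total mass $2\pi$, and is irrelevant outside it. A block contains one point of mass $\pi/2$ at which the group is always relevant. It also contains $q$ pairs of points, each point of mass $3\pi/(4q)$. Within a pair, the group is relevant with probability $(1+\delta)/3$ at one point and $(1-\delta)/3$ at the other. The orientations of the pairs are independent and uniform. Any remaining mass lies on a point with no relevant label. Every label has frequency $\pi$.

A member of $\sH$ predicts each group at its sure point and at one point of each of its pairs. Thus $|\sH|=2^{ql/s}\le e^d$. The member $h^*$ that picks all the likelier points has $F_1$ score $\lambda=2(3+\delta)/9$ on every label.

Fix a label, let $\eta(x)$ be its conditional probability, and let $f$ be any binary predictor for it. Setting $f=0$ outside the block can only improve its score, so assume this. Then
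\[
\bigl(\pi+\E[f]\bigr)\bigl(\lambda-F_1(f)\bigr)=\lambda\pi+\E[f\cdot(\lambda-2\eta)]=\E\bigl[\,|2\eta-\lambda|\,1_{f\ne h^*}\bigr].
\]
The last equality holds because the middle expression vanishes at $h^*=1_{2\eta>\lambda}$. On paired points, $|2\eta-\lambda|\ge4\delta/9$. Also $\pi+\E[f]\le3\pi$. If $f$ differs from $h^*$ at $D$ paired points, it follows that $\lambda-F_1(f)\ge\delta D/(9q)$.

Reversing one pair changes the law of the sample by a Kullback--Leibler divergence of at most
\[
n\cdot2\cdot\frac{3\pi}{4q}\cdot\frac{(2\delta/3)^2}{5/36}\le\frac{5n\pi\delta^2}q\le\frac12 .
\]
Here we bounded the Bernoulli divergence by the $\chi^2$ divergence and used $\eta\in[1/6,1/2]$. By Pinsker's inequality the total variation distance is at most $1/2$. So every learner errs at the first point of each pair with probability at least $1/4$, and $\E[D]\ge q/4$.

The expected macro-$F_1$ regret is therefore at least $\delta/36$. The Jaccard index equals $F_1/(2-F_1)$, a function of $F_1$ with slope at least $1/2$, so its regret is at least $\delta/72$. Some orientation attains this average, and $72\sqrt{20}<400$. \qed

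\textbf{Separate fitting is suboptimal.} Let the input be uniform on $l$ blocks of $q\ge l$ points, with label $k$ relevant exactly on block $k$. Let $h^*$ predict each label on half of its block, so its macro-$F_1$ is $2/3$. Let $\sH$ contain $h^*$ and every hypothesis that predicts only one label, on at most $q/10$ points of its block. Take $n=ql/20$. Then $\nu=O(1)$ and $d=O(q)$, so $\rho=O(1/l)$ and Theorem~\ref{thm:main} gives regret $O(l^{-1/2})$ with $m=\lceil\sqrt l\,\rceil$.

As $q\to\infty$, with probability tending to one, every block receives at most $q/10$ examples, not all in the half chosen by $h^*$. The empirical $F_1$ maximizer for each label then memorizes these examples. Its true score is at most $2/11$.

\subsection{Proof of Theorem~\ref{thm:networks}(a)}

The point $z_k(h)=(A_k(h),B_k(h))/p_k$ lies in the compact convex set
\[
Z=\{(A,B):0\le A\le\min(\kappa,B),\ 1\le B\le M\}.
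\]
On $Z$, the function $\phi(A,B)=A/B$ is $1$-Lipschitz for the $\ell_1$ norm, and $F_k(h)=\phi(z_k(h))$. The next lemma compares the score of a mixture with the best of $m$ draws from it.

\begin{lemma}\label{lem:extremal}
If $z,z^1,\dots,z^m$ are i.i.d.\ in $Z$, then $\E[\max_j\phi(z^j)]\ge\phi(\E[z])-\kappa r_m$.
\end{lemma}
\begin{proof}
Write $z=(A,B)$, $V=\phi(z)/\kappa$ and $v_0=\phi(\E[z])/\kappa$. Then $\E[B(V-v_0)]=0$, $B\ge1$ and $BV\le1$. Let $p=\PP(V>v_0)$, which is less than $1$. If $p=0$, then $V=v_0$ almost surely and the claim is clear.

Otherwise, let $v_+$ and $v_-$ be the conditional means of $V$ on $\{V>v_0\}$ and on its complement. By concavity of $v\mapsto1-v_0/v$,
\[
(1-p)(v_0-v_-)\le\E[B(v_0-V)_+]=\E[B(V-v_0)_+]\le\E\Bigl[\Bigl(1-\frac{v_0}V\Bigr)1_{V>v_0}\Bigr]\le p\Bigl(1-\frac{v_0}{v_+}\Bigr).
\]
Let $u=1-(1-p)^m$ and $V^j=\phi(z^j)/\kappa$. Condition on which of the $V^j$ exceed $v_0$. Jensen's inequality gives $\E[\max_jV^j]\ge uv_++(1-u)v_-$. Solving the previous display for $v_0$, we obtain
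\[
v_0-\E[\max_jV^j]\le\frac{p+(1-p)v_-}{p/v_++1-p}-uv_+-(1-u)v_- .
\]
The right side is affine in $v_-\in[0,v_+]$ and vanishes at $v_-=v_+$. At $v_-=0$ it equals $e_p(v_+)$, where
\[
e_p(v)=\frac{pv}{p+(1-p)v}-uv .
\]
The function $e_p$ is concave on $[0,\infty)$. Setting its derivative to zero gives its maximizer and maximum:
\begin{equation}\label{eq:vp}
v_p=\frac{p\,(1-\sqrt u)}{(1-p)\sqrt u},\qquad e_p(v_p)=\frac p{1-p}(1-\sqrt u)^2\le r_m .
\end{equation}
Multiplying by $\kappa$ proves the lemma.
\end{proof}

We run the Frank--Wolfe method on the expected best score among $m$ draws. For a tuple $C=(C_k)_k$ of distribution functions on $[0,1]$, define
\[
U(C)=\avg\int_0^1\bigl(1-C_k(\theta)^m\bigr)\,d\theta,\qquad \psi_k(v)=\int_0^vm\,C_k(\theta)^{m-1}\,d\theta\in[0,m].
\]
Thus $U(C)$ averages, over labels, the expected maximum of $m$ draws from $C_k$. For another tuple $C'$, let $\Psi(C')=\frac1l\sum_k\E_{v\sim C'_k}[\psi_k(v)]$. The derivative of $U$ at $C$ in the direction $C'-C$ is $\Psi(C')-\Psi(C)$. The function $c\mapsto1-c^m$ has second derivative in $[-m^2,0]$ on $[0,1]$. Hence
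\begin{align}
U(C')&\le U(C)+\Psi(C')-\Psi(C),\label{eq:cav}\\
U(C+\gamma(C'-C))&\ge U(C)+\gamma\bigl(\Psi(C')-\Psi(C)\bigr)-m^2\gamma^2/2.\label{eq:smooth}
\end{align}

\textbf{One training run.} Let $\Gamma=4m/\e$. For $\omega\in[-\Gamma,\Gamma]^2$, set
\[
c_{k,\omega}(z)=\min_{z'\in Z}\bigl[\psi_k(\phi(z'))+\omega\cdot(z-z')\bigr].
\]
This function is affine in $z$ and is at most $\psi_k(\phi(z))$ on $Z$. Let each $\omega_k$ range over an $\e/(8M)$-net of the square in the $\ell_\infty$ norm. Maximize $\frac1l\sum_kc_{k,\omega_k}(z_k(h))$ jointly over $h$ and $(\omega_k)_k$. The objective is affine in the expectations $z_k(h)$, so this is a training run, and it has the stated number of bits. Let $h$ be its answer, and let $C^h$ be the tuple of point masses at $F_k(h)$.

Fix $h^*\in\sH$. By the minimax theorem,
\[
\max_{\omega\in[-\Gamma,\Gamma]^2}c_{k,\omega}(z_k(h^*))=\min\Bigl\{\E[\psi_k(\phi(z'))]+\Gamma\,\|z_k(h^*)-\E[z']\|_1\Bigr\},
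\]
where the minimum is over laws of a random $z'\in Z$. The left side is at most $m$, so a minimizing law satisfies $\|z_k(h^*)-\E[z']\|_1\le\e/4$. Let $C'_k$ be the corresponding law of $\phi(z')$. Lemma~\ref{lem:extremal} gives
\[
U(C')\ge\cL(h^*)-\kappa r_m-\e/4 .
\]
The set $Z$ has $\ell_1$ diameter at most $2M$, so restricting to the net costs at most $\e/4$. The optimal value of the run is thus at least $\Psi(C')-\e/4$, and it is at most $\Psi(C^h)$. Together with \eqref{eq:cav}, this gives
\[
\Psi(C^h)-\Psi(C)\ge\cL(h^*)-\kappa r_m-\e/2-U(C).
\]

\textbf{Iteration.} Start from any $C$. In round $t$, make the run above and replace $C$ by $C+\gamma_t(C^h-C)$, with $\gamma_t=2/(t+1)$. By \eqref{eq:smooth} and Lemma~\ref{lem:rec}, after $T=\lceil4m^2/\e\rceil$ rounds,
\[
U(C)\ge\cL(h^*)-\kappa r_m-\e/2-2m^2/(T+1)\ge\cL(h^*)-\kappa r_m-\e .
\]
Since $\gamma_1=1$, there is one distribution on the returned hypotheses under which $F_k(h)$ has law $C_k$ for every $k$. Draw $m$ hypotheses independently from it, and route each label to the best of them. The expected score is $U(C)$. \qed

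\subsection{Proof of Theorem~\ref{thm:networks}(b)}

The next lemma lets us hide a hypothesis from an exact oracle, however unevenly the loss is weighted.

\begin{lemma}\label{lem:hide}
Let $c_1,\dots,c_N\colon[q]\to\mathbb R$ have averages $\bar c_i$, and let $1\le N_0\le N$. There is a set $I\subseteq[N]$ of size $N_0$ such that, for $\sigma$ uniform on $[q]^N$,
\[
\PP\Bigl(\sum_{i=1}^Nc_i(\sigma_i)<\sum_{i\in I}\min c_i+\sum_{i\notin I}\bar c_i\Bigr)\le\exp\Bigl(-\frac{2N_0^2}{q^2N}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $I$ contain $N_0$ indices with the largest ranges $\max c_i-\min c_i$. Let $w$ be the smallest range in $I$, and let $j_i$ maximize $c_i$. The left side of the event minus its right side is at least
\[
\sum_{i\in I}w\,1_{\sigma_i=j_i}+\sum_{i\notin I}\bigl(c_i(\sigma_i)-\bar c_i\bigr).
\]
If $w=0$, this is zero and the event is empty. Otherwise it is a sum of $N$ independent variables, each with range at most $w$, and it has mean $wN_0/q$. Apply Hoeffding's inequality.
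\end{proof}

\textbf{The instance.} Let $p$ attain \eqref{eq:rm}, let $u=1-(1-p)^m$, and let $v=v_p$ as in \eqref{eq:vp}. Since $u\ge p$, we have $0<v\le\sqrt p/(1+\sqrt p)\le1/2$. Hence $\kappa v\le1$. Put
\[
\zeta=1/\lceil7/\e\rceil,\qquad q=\zeta^{-2},\qquad l=\lceil m\zeta^{-2}\ln q\rceil .
\]
Choose $N\ge q$ such that $N_0=\zeta N/m$ is an integer and $T2^W\exp(-2N_0^2/(q^2N))\le\zeta$.

An input is $x=(i,\xi_1,\dots,\xi_l)$, where $i$ is uniform on $[N]$. The pairs $(\xi_k,y_k)\in\{0,1\}^2$ are independent of each other and of $i$. They satisfy
\[
\PP(\xi_k=1,y_k=1)=\pi,\qquad \PP(\xi_k=1,y_k=0)=\frac\pi\alpha\Bigl(\frac1{\kappa v}-1\Bigr),\qquad \PP(\xi_k=0,y_k=1)=0 .
\]
Take $\pi$ small enough that these sum to less than $1$ and $\pi/(\alpha(1-\pi))\le\zeta$. Neither $l$ nor $\pi$ depends on $T$ or $W$.

Draw sets $K_1,\dots,K_q\subseteq[l]$, including each label in each set independently with probability $p$. For $\sigma\in[q]^N$, define
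\[
h^\sigma_k(i,\xi)=\xi_k\,1_{k\in K_{\sigma_i}} .
\]
Let $\sH_0$ consist of the $h^\sigma$ for which $\sigma$ is constant outside some set of $N_0$ indices. Now draw $\sigma$ uniformly and set $\sH=\sH_0\cup\{h^\sigma\}$. Break ties in favor of $\sH_0$, by an order independent of $\sigma$.

\textbf{The planted hypothesis is good.} Let $\bar p_k$ be the fraction of indices $i$ with $k\in K_{\sigma_i}$. Substituting in \eqref{eq:tversky} gives $F_k(h^\sigma)=\kappa f(\bar p_k)$, where $f(t)=tv/(t+(1-t)v)$ is $1$-Lipschitz on $[0,1]$. Also $\E[(\bar p_k-p)^2]\le1/(4q)+1/(4N)\le\zeta^2$. Therefore
\[
\E[\cL(h^\sigma)]\ge\kappa f(p)-2\zeta .
\]

\textbf{It is not found.} Fix the sets $K_j$ and the algorithm's coins, and consider its execution on $\sH_0$. This execution does not depend on $\sigma$. For each of its runs and each $\omega$, the objective value of $h^\sigma$ has the form $\sum_ic_i(\sigma_i)$.

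The threshold in Lemma~\ref{lem:hide} is the average objective value of $q$ members of $\sH_0$. These members make the best choice on $I$ and a constant choice $j\in[q]$ elsewhere. By a union bound, with probability at least $1-\zeta$, there is no run and no $\omega$ for which $h^\sigma$ strictly beats all of $\sH_0$. On this event the executions on $\sH$ and $\sH_0$ coincide.

\textbf{No $m$ members of $\sH_0$ suffice.} Take any predictor that is a function of $m$ members of $\sH_0$. Outside a set $J$ of at most $\zeta N$ indices, these members make constant choices $j_1,\dots,j_m$. Let $K=K_{j_1}\cup\dots\cup K_{j_m}$.

For any predictor and any label, $\alpha\,\mathrm{FP}_k\ge(1/(\kappa v)-1)\,\mathrm{TP}_k$, since this inequality holds conditionally on each input. So $F_k\le\kappa v$. If $k\notin K$, the prediction for $k$ on $\{i\notin J\}$ is independent of $y_k$. The true positive mass on that event is then at most $\frac\pi{1-\pi}\mathrm{FP}_k$. On $\{i\in J\}$ it is at most $\zeta\pi$. The denominator in \eqref{eq:tversky} is at least $\max(\pi/\kappa,\alpha\,\mathrm{FP}_k)$, so for $k\notin K$,
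\[
F_k\le\kappa\zeta+\frac\pi{\alpha(1-\pi)}\le3\zeta .
\]
For fixed $j_1,\dots,j_m$, the fraction $|K|/l$ is an average of $l$ independent Bernoulli variables with mean at most $u$. By the sub-Gaussian maximal inequality, its maximum over all $q^m$ tuples has expectation at most $u+\sqrt{m\ln q/(2l)}\le u+\zeta$.

Including the failure probability $\zeta$, the algorithm's expected score on $\sH$ is at most $\kappa uv+5\zeta$. Its expected regret is therefore at least
\[
\kappa\bigl(f(p)-uv\bigr)-7\zeta=\kappa\,e_p(v_p)-7\zeta\ge\kappa r_m-\e .
\]
Some realization of the instance attains this average. \qed

\subsection{Proof of Theorem~\ref{thm:gates}}

\textbf{Part (a).} Let the input be uniform on six points, with every label relevant on exactly two of them. Describe a binary classifier by its numbers of true and false positive points. For each label, fix three sets of classifiers with the following descriptions:
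\[
Z_1=\{(0,0),(2,0)\},\qquad Z_2=\{(0,0),(2,4)\},\qquad Z_0=\{(0,0),(1,0),(1,2),(2,2)\}.
\]
The best $F_1$ scores in $Z_1,Z_2,Z_0$ are $1,\frac12,\frac23$. The best Jaccard scores are $1,\frac13,\frac12$. In both cases, the mean of the first two exceeds the third, which we call $F^0$, by at least $1/12$.

For $\sigma\in\{0,1,2\}^l$, let $\sH^\sigma=\prod_kZ_{\sigma_k}$. Let $\sH_0$ be the union of the $\sH^\sigma$ for which $\sigma$ has at most $N_0=\lfloor l/(24m)\rfloor$ nonzero entries. Draw $\sigma$ uniformly from $\{1,2\}^l$ and set $\sH=\sH_0\cup\sH^\sigma$. Break ties in favor of $\sH_0$ as before. Then $\E[\cL^*(\sH)]\ge F^0+1/12$.

In a label-wise run, let $c_k(j)$ be the least cost of label $k$ over $Z_j$. The cost is affine in the description, and $Z_0=\frac12(Z_1+Z_2)$. Hence $c_k(0)=\frac12(c_k(1)+c_k(2))$. Apply Lemma~\ref{lem:hide} with $N=l$ and $q=2$. Its threshold is attained in $\sH_0$. So the executions on $\sH$ and $\sH_0$ coincide except with probability $T\exp(-N_0^2/(2l))$.

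If they coincide, all but at most $mN_0\le l/24$ labels are routed to classifiers in $Z_0$. The score is then at most $F^0+1/24$, which proves (a).

\textbf{Part (b).} Maintain binary classifiers $f_k$, initially $0$, with scores $\lambda_k=F_k(f_k)$. In round $t$, let $\gamma_t=2/(t+1)$ and $\eta=2\kappa\gamma_t$. Set $(e_k,\theta_k)=(f_k,\lambda_k)$ if $\lambda_k\ge\eta$, and $(e_k,\theta_k)=(0,\eta)$ otherwise. Define $G_k(f)=(A_k(f)-\theta_kB_k(f))/p_k$. Then $G_k(e_k)\in\{0,-\eta\}$.

Use two runs to find $h$ maximizing $\sum_kG_k(e_k\vee h_k)$ and $h'$ maximizing $\sum_kG_k(e_k\wedge h'_k)$. Replace $f_k$ by whichever of $f_k$, $e_k\vee h_k$ and $e_k\wedge h'_k$ has the highest score.

Fix $h^*\in\sH$, and let $R=\cL(h^*)-\frac1l\sum_k\lambda_k$ before the round. Since $G_k$ is affine in the predictions,
\[
G_k(e_k\vee h^*_k)+G_k(e_k\wedge h^*_k)=G_k(e_k)+G_k(h^*_k).
\]
On labels with $G_k(h^*_k)<G_k(e_k)$, replace $h^*_k$ by $0$ in the first run and by $1$ in the second. These competitors lie in $\sH$. Using $B_k\ge p_k$ and $\theta_k\le\lambda_k+\eta$, we get
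\[
\avg\bigl[G_k(e_k\vee h_k)+G_k(e_k\wedge h'_k)-2G_k(e_k)\bigr]\ge\avg\bigl(G_k(h^*_k)\bigr)_+\ge R-\eta .
\]
The larger of the two candidates' values of $G_k$ therefore averages at least $(R-3\eta)/2$ over the labels.

A candidate $f$ with $G_k(f)>0$ has $F_k(f)>\eta$, so $B_k(f)/p_k\le\kappa/\eta$. Hence $F_k(f)-\lambda_k\ge\eta\,G_k(f)/\kappa$. Since scores never decrease, the increase in $\lambda_k$ is at least $\eta\,G_k(f)/\kappa$ for both candidates, whatever the sign of $G_k(f)$. The average increase is thus at least
\[
\frac\eta{2\kappa}(R-3\eta)=\gamma_tR-6\kappa\gamma_t^2 .
\]
Lemma~\ref{lem:rec} gives regret at most $24\kappa/(m+1)$ after $m$ rounds. \qed

\end{document}
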